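# Provable Exponential Family Embedding with One Observation and an Unknown Family

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exponential family embeddings, including cbow word embedding, are fitted to a single dependent observation such as one long document. Yu, Yang, Zhao, Kolar and Wang proved that this succeeds for weakly dependent Gaussian data and left the other families open. We treat all families at once, with an estimator that is never told which family produced the data. It is a convex program that separates the observation from copies in which two nodes have been swapped. For bounded embedding vectors, its squared error is $\tilde O(rp/\|A\|_F^2)$, where $p$ is the data dimension, $r$ is the embedding dimension and $A$ is the normalized adjacency matrix. The result holds on every graph and needs no condition on mixing, eigenvalues or word frequencies. A lower bound for every graph shows that the rate is optimal up to logarithms when $\|A\|_F^2\ge r^2p$, even among estimators that know the family. We also give guarantees for unbounded embeddings.

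## 1 Introduction

An exponential family embedding [17] places a vector $x_j\in\mathbb R^p$ at each of the $m$ nodes of a known graph. The law of $x_j$ given its neighbors is governed by a matrix $M^*=V^*V^{*\top}$ of rank $r$, shared by all nodes. In practice $M^*$ is learned from one realization of the whole graph.

Yu et al. [24] gave the first guarantee for this task. They assume Gaussian conditionals, weak dependence and a well-conditioned expected Hessian, and they ask for the extension to other families. The extension meets three obstacles. Discrete models have phase transitions, so the empirical Hessian need not concentrate. Word frequencies span many orders of magnitude, so the Hessian is badly conditioned. Finally, the base measure is an unknown and possibly infinite-dimensional parameter. Our contributions are as follows.

**1)** We prove that one polynomial-time estimator learns the embedding for every base measure and every graph. If the embedding vectors have squared norm at most $\beta$, then with high probability
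$$
\big\|\Sigma^{1/2}(\hat M-M^*)\Sigma^{1/2}\big\|_F^2\le e^{C\beta}\,\frac{(r+\log^2m)\,p\log m}{\|A\|_F^2},
$$
where $\Sigma$ is the sample covariance of the nodes. The constant $\beta$ is arbitrary, so models with long-range order are included.

**2)** We allow unbounded embeddings. On a large set of nodes, the error depends only polynomially on the largest embedding norm. This covers Ising and Gaussian embeddings with the same estimator.

**3)** We prove a minimax lower bound for every graph. For fixed $r$ and $\beta$, it determines up to logarithms which graphs allow learning from one observation: those with $\|A\|_F^2\gg p$.

The proof has two main ideas. First, if we match the nodes and reveal only the unordered pair of values on each matched pair, every embedding model becomes an Ising model. Averaging over matchings then supplies the curvature of the loss, with no need for the Hessian to concentrate. Second, a randomized rounding transfers bounds from low-rank matrices to the convex relaxation without any incoherence condition.

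### 1.1 Related Work

**Exponential family embedding.** The framework of [17] generalizes word2vec [12], and [24] analyzes its Gaussian case. Other low-rank models of co-occurrence have been analyzed from independent samples [9, 14] or from a mixing Markov chain [25]. We know of no earlier optimal rate for cbow from one document.

**Graphical model.** Pseudolikelihood [2] estimates Ising models from one sample [4]. The closest results are those of Dagan et al. [5, 6], which allow any bounded interaction strength and bound the error by the metric entropy of the parameter class. They concern binary spins, and [6] also pays for the entropy of the external fields. Their algorithms are efficient for convex classes, which low-rank matrices do not form. We borrow from [5] the idea of conditioning until the remaining spins interact weakly. Modified log-Sobolev inequalities were applied to pseudolikelihood in [7].

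Removing a base measure by swapping observations is an established device. It is used with independent samples in [19, 23], for exponential families on permutations with a fixed number of parameters in [13], and as an estimation method for Markov chains in [20]. Our loss is of this type. What is new is its high-dimensional analysis from one observation on an arbitrary graph.

**Low rank matrix estimation.** Our penalty is a weighted nuclear norm, in the spirit of [18], and we use its decomposability as in [15]. In place of the usual operator norm bound on the gradient, we use a version of Maurey's empirical method [16] in a basis due to Fuchs and Caves [8].

## 2 Background

Let $A\in\mathbb R^{m\times m}$ be symmetric, with zero diagonal and $\sum_k|A_{jk}|\le1$ for all $j$. For an unweighted graph, $A$ is the adjacency matrix divided by the maximum degree. Put
$$
N=\|A\|_F^2,\qquad \tilde x_j=\sum_kA_{jk}x_k .
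$$
On a $d$-regular graph, $N=m/d$ and $\tilde x_j$ is the average of the context.

Given a base measure $\mu$ on $\mathbb R^p$, the embedding model with identity link is
$$
\mathbb P(dx_j\mid x_{-j})\propto\exp(x_j^\top M^*\tilde x_j)\,\mu(dx_j),\qquad M^*=V^*V^{*\top},\quad V^*\in\mathbb R^{p\times r}. \tag{1}
$$
Here $x_j$ stands for the sufficient statistic, and $u_j=V^{*\top}x_j$ is its embedding.

**Word embedding.** The measure $\mu$ gives arbitrary weights to the $p$ standard basis vectors. This is cbow with a bias for each word.

**Ising and Gaussian embedding.** The measure $\mu$ is supported on $\{\pm1\}^p$, or is Gaussian. Taking $\mu=N(0,I)$ gives the identity-covariance model of [24], with its parameter rescaled by the maximum degree.

**Poisson embedding.** The measure $\mu$ is a product of truncated Poisson laws. Without truncation, positive interactions admit no joint distribution [2].

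Throughout, $m\ge8$, and $C,c$ denote positive absolute constants that may change between occurrences.

## 3 Exponential Family Embedding Model

We observe one sample $X=(x_1,\dots,x_m)$ from
$$
\mathbb P(dX)\propto e^{\mathcal H_{M^*}(X)}\prod_j\mu(dx_j),\qquad \mathcal H_M(X)=\tfrac12\sum_{j,k}A_{jk}x_j^\top Mx_k, \tag{2}
$$
which has the conditionals (1). We assume that (2) is normalizable. The measure $\mu$ is unknown.

Let $X^{jk}$ be $X$ with $x_j$ and $x_k$ exchanged. For any $M\in\mathbb R^{p\times p}$, define
$$
\ell_{jk}(M)=\tfrac12(x_j-x_k)^\top M\sum_{l\ne j,k}(A_{jl}-A_{kl})x_l .
$$
For symmetric $M$ we have $2\ell_{jk}(M)=\mathcal H_M(X)-\mathcal H_M(X^{jk})$. Thus the odds of $X$ against $X^{jk}$ are $e^{2\ell_{jk}(M^*)}$, whatever $\mu$ is.

### 3.1 Estimation Procedures

Fix $\beta\ge1$. The loss and the feasible set are
$$
\mathcal L(M)=\frac1m\sum_{j<k}\log\big(1+e^{-2\ell_{jk}(M)}\big),\qquad
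\mathcal C=\{M\succeq0:\ x_j^\top Mx_j\le\beta\ \text{ for all }j\}.
$$
For $K\subseteq[m]$, let $\bar x_K$ and $\bar c_K$ be the averages of $x_j$ and $\tilde x_j$ over $K$, and set
$$
\Sigma_K=\frac1{|K|}\sum_{j\in K}(x_j-\bar x_K)(x_j-\bar x_K)^\top,\qquad
H_K=\sum_{j\in K}(\tilde x_j-\bar c_K)(\tilde x_j-\bar c_K)^\top .
$$
We drop the subscript when $K=[m]$.

**Convex Relaxation.** With $\lambda=C_1\sqrt{\beta p\log m}$ for a sufficiently large absolute constant $C_1$, let
$$
\hat M\in\arg\min_{M\in\mathcal C}\ \mathcal L(M)+\lambda\|\Sigma^{1/2}MH^{1/2}\|_* . \tag{3}
$$
The objective is a convex Lipschitz function of $X^\top MX$, which ranges over a compact convex set. It can therefore be minimized to additive error $1$ in polynomial time, and our proof tolerates this error.

**Non-convex Optimization.** Let $\check M$ be a global minimizer of $\mathcal L(VV^\top)$ over $V\in\mathbb R^{p\times r}$ with $VV^\top\in\mathcal C$.

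## 4 Theoretical Result

Nodes with very large embeddings can be almost frozen in place, so we measure the error on the other nodes. Fix a level $b\ge1$, which is used only in the analysis. Call node $k$ *heavy* if $\|u_k\|^2>b$, and define the *core*
$$
T=\Big\{j\ \text{not heavy}:\ \sum_{k\text{ heavy}}|A_{jk}|\,\|u_k\|\le\sqrt b\Big\}.
$$
If no node is heavy, then $T=[m]$. In general, two applications of Markov's inequality give
$$
m-|T|\le\frac2b\sum_j\|u_j\|^2. \tag{4}
$$
Let $\mathcal E$ be the event that $\max_j\|u_j\|^2\le\beta$ and $|T|\ge m/2$. We say that a statement holds *with high probability on $\mathcal E$* if the probability that $\mathcal E$ occurs and the statement fails is at most $1/m$.

### 4.1 Convex Relaxation

Let $v_{jk}=\operatorname{sech}^2\ell_{jk}(M^*)$. The negative gradient and the Hessian of $\mathcal L$ at $M^*$ are
$$
S(\Delta)=\frac1m\sum_{j<k}\big(1-\tanh\ell_{jk}(M^*)\big)\ell_{jk}(\Delta),\qquad
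Q(\Delta)=\frac1m\sum_{j<k}v_{jk}\,\ell_{jk}(\Delta)^2 .
$$
We compare $Q$ with the quadratic forms
$$
P_K(\Delta)=\|\Sigma_K^{1/2}\Delta H_K^{1/2}\|_F^2,\qquad
\mathrm{Err}_K(\Delta)=\|A_{KK}\|_F^2\,\|\Sigma_K^{1/2}\Delta\Sigma_K^{1/2}\|_F^2 .
$$
Write $\|\Delta\|_X=\max_{j,k}|x_j^\top\Delta x_k|$ and $\Lambda=\beta^3p\log m$. The first lemma takes the place of the weak dependence and eigenvalue assumptions of [24].

**Lemma 4.1.** With high probability on $\mathcal E$, every $\Delta\in\mathbb R^{p\times p}$ with $\|\Delta\|_X\le4\beta$, symmetric or not, satisfies

1. $S(\Delta)\le Q(\Delta)/(20\beta)+C\Lambda\operatorname{rank}(\Delta)/\beta$;
2. $Q(\Delta)\le CP(\Delta)+C\Lambda\operatorname{rank}(\Delta)$;
3. $P_T(\Delta)+\mathrm{Err}_T(\Delta)\le e^{Cb}\big(Q(\Delta)+\Lambda\operatorname{rank}(\Delta)\big)$.

The solution of (3) may have high rank. The next lemma, in which $X$ is fixed, reduces it to the low-rank case.

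**Lemma 4.2.** Let $M,M^*\in\mathcal C$, $\Delta=M-M^*$ and $\nu=\|\Sigma^{1/2}\Delta H^{1/2}\|_*$. There is a random matrix $\Delta'$ that always satisfies $\|\Delta'\|_X\le4\beta$ and $\operatorname{rank}(\Delta')\le\nu/\sqrt\Lambda+C\log^2m$, and for which
$$
\|\mathbb E\Delta'-\Delta\|_X\le C\beta/m,\qquad \mathbb EP(\Delta'-\mathbb E\Delta')\le C(\nu\sqrt\Lambda+\beta^2).
$$

Let $\kappa\in[0,\infty]$ be the least number such that $P\le\kappa(P_T+\mathrm{Err}_T)$. It measures what is lost by restricting to the core. If $T=[m]$, then $\kappa\le1$.

**Theorem 4.3.** For every $\mu$, $A$ and $V^*$, with high probability on $\mathcal E$,
$$
\mathrm{Err}_T(\hat M-M^*)\le e^{Cb}\beta^3(\kappa r+\log^2m)\,p\log m .
$$

Taking $b=\beta$ gives the result announced in the introduction.

**Corollary 4.4.** Suppose $\|V^{*\top}x\|^2\le\beta$ for $\mu$-almost every $x$. With probability at least $1-1/m$,
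$$
\|\Sigma^{1/2}(\hat M-M^*)\Sigma^{1/2}\|_F^2\le\varepsilon^2:=e^{C\beta}\,\frac{(r+\log^2m)\,p\log m}{N}.
$$

For word embedding with empirical word frequencies $\hat\mu_a$, the left side equals
$$
\min_{g,h\in\mathbb R^p}\sum_{a,a'}\hat\mu_a\hat\mu_{a'}(\hat M_{aa'}-M^*_{aa'}-g_a-h_{a'})^2 .
$$
Some centering is unavoidable: on a regular graph, a common shift of all word vectors can be absorbed into $\mu$. Words that occur only once are allowed.

The embeddings themselves are also recovered. Choose $\hat V$ so that $\Sigma^{1/2}\hat V\hat V^\top\Sigma^{1/2}$ is a best rank-$r$ approximation of $\Sigma^{1/2}\hat M\Sigma^{1/2}$, which at most doubles the error. By [21, Lemma 5.4], $\min_O\|W-W^*O\|_F^2\le\frac54\|WW^\top-W^*W^{*\top}\|_F^2/\sigma_r(W^*)^2$, with $O$ ranging over orthogonal matrices. Hence
$$
\min_O\frac1m\sum_j\|(\hat V-V^*O)^\top(x_j-\bar x)\|^2\le\frac{5\varepsilon^2}{\sigma_r(\Sigma^{1/2}M^*\Sigma^{1/2})}.
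$$

In the next application the largest embedding norm may grow with $m$, so the polynomial dependence on $\beta$ is essential.

**Corollary 4.5.** Let $\mu$ be uniform on $\{\pm1\}^p$ or $N(0,I)$. Let the graph be $d$-regular with $m/d\ge Cp$. Suppose $\|M^*\|_2\le1/4$ and $\operatorname{tr}M^*\le\tau$, where $\tau\ge1$, and take $\beta=C(\tau+\log m)$. With probability at least $1-2/m-Ce^{-cm/d}$,
$$
\|\hat M-M^*\|_F^2\le e^{C\tau}\,\frac{rpd\log^6m}{m}.
$$

### 4.2 Non-convex Optimization

The rank-constrained estimator does not involve $\kappa$.

**Theorem 4.6.** For every $\mu$, $A$ and $V^*$, with high probability on $\mathcal E$,
$$
\mathrm{Err}_T(\check M-M^*)\le e^{Cb}\beta^3\,rp\log m .
$$

### 4.3 Lower Bound

**Theorem 4.7.** Consider word embedding with $\mu$ known and uniform. Let $p\ge C$, $r\le p/8$ and $m\ge Cp\log p$. For every $A\ne0$ and every estimator $\hat M$, there is $V^*\in\mathbb R^{p\times r}$ with rows of norm at most $1$ such that, with probability at least $1/2$,
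$$
\|\Sigma^{1/2}(\hat M-M^*)\Sigma^{1/2}\|_F^2\ge c\min\Big\{\frac{rp}N,\sqrt{\frac pN},1\Big\}.
$$

For $N\ge r^2p$ the minimum is $rp/N$, so Corollary 4.4 is optimal up to logarithms for fixed $\beta$. For fixed $r$ and $\beta$, consistency requires $N/p\to\infty$, and it holds once $N/(p\log^3m)\to\infty$.

An exponential factor in $\beta$ is also necessary. Take $\mu$ uniform on $\{\pm1\}$, let the graph be a perfect matching, and let $M^*\in\{\beta-1,\beta\}$. If $m\le ce^{2\beta}$, then under either value all edges have equal endpoints with probability at least $0.9$. Conditionally on that event the two laws coincide.

## 5 Conclusion

Bounded exponential family embeddings can be learned from one observation at a nearly optimal rate, in polynomial time, without weak dependence and without knowing the family.

Our analysis needs the identity link, a base measure shared by all nodes, and a known upper bound $\beta$. In the Gaussian case the factor $e^{C\tau}$ means that it does not supersede the bound of [24]. It remains open to remove the logarithms, to remove $\kappa$ in polynomial time for unbounded embeddings, and to analyze gradient descent on $V$.

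## References

1. N. Anari, V. Jain, F. Koehler, H. T. Pham, T.-D. Vuong. Entropic independence I. arXiv:2106.04105.
2. J. Besag. Spatial interaction and the statistical analysis of lattice systems. *JRSS B*, 1974; Statistical analysis of non-lattice data. *The Statistician*, 1975.
3. S. Bobkov, F. Götze. Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.*, 1999.
4. S. Chatterjee. Estimation in spin glasses: a first step. *Ann. Statist.*, 2007.
5. Y. Dagan, C. Daskalakis, N. Dikkala, A. V. Kandiros. Learning Ising models from one or multiple samples. arXiv:2004.09370.
6. Y. Dagan, C. Daskalakis, N. Dikkala, S. Goel, A. V. Kandiros. Statistical estimation from dependent data. arXiv:2107.09773.
7. C. Daskalakis, V. Kandiros, R. Yao. Estimating Ising models in total variation distance. arXiv:2511.21008.
8. C. Fuchs, C. Caves. Mathematical techniques for quantum communication theory. *Open Syst. Inf. Dyn.*, 1995.
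9. A. Jain, A. Orlitsky. Linear-sample learning of low-rank distributions. arXiv:2010.00064.
10. W. Koolen, P. Grünwald, T. van Erven. Combining adversarial guarantees and stochastic fast rates in online learning. *NIPS*, 2016.
11. L. Lovász. On decomposition of graphs. *Studia Sci. Math. Hungar.*, 1966.
12. T. Mikolov, K. Chen, G. Corrado, J. Dean. Efficient estimation of word representations in vector space. arXiv:1301.3781.
13. S. Mukherjee. Estimation in exponential families on permutations. *Ann. Statist.*, 2016.
14. S. Negahban, S. Oh, K. Thekumparampil, J. Xu. Learning from comparisons and choices. arXiv:1704.07228.
15. S. Negahban, M. Wainwright. Estimation of (near) low-rank matrices with noise and high-dimensional scaling. *Ann. Statist.*, 2011.
16. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
17. M. Rudolph, F. Ruiz, S. Mandt, D. Blei. Exponential family embeddings. *NIPS*, 2016.
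18. R. Salakhutdinov, N. Srebro. Collaborative filtering in a non-uniform world. *NIPS*, 2010.
19. T. Sei, K. Yano. Minimum information dependence modeling. arXiv:2206.06792.
20. I. Sukeda, T. Sei. Minimum information Markov model. arXiv:2601.06900.
21. S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
22. R. Vershynin. *High-Dimensional Probability*. Cambridge, 2018.
23. Z. Yang, Y. Ning, H. Liu. On semiparametric exponential family graphical models. *JMLR*, 2018.
24. M. Yu, Z. Yang, T. Zhao, M. Kolar, Z. Wang. Provable Gaussian embedding with one observation. arXiv:1810.11098.
25. Z. Zhu, X. Li, M. Wang, A. Zhang. Learning Markov models via low-rank optimization. arXiv:1907.00113.

## A Technical proofs

Adapting the notation of [10], write $F\trianglelefteq_\eta G$ if $\mathbb E\exp((F-G)/\eta)\le1$. This implies $\mathbb P(F>G+\eta t)\le e^{-t}$. By Jensen's inequality, $\eta$ may be increased, and relations with the same $\eta$ may be averaged. By Hölder's inequality, relations may be added or chained, and their parameters then add. A relation that holds conditionally also holds unconditionally.

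### A.1 Two lemmas on Ising models

Let $\sigma\in\{\pm1\}^n$ have law proportional to $\exp(h^\top\sigma+\frac12\sigma^\top J\sigma)$. Here $J$ is symmetric with zero diagonal, and $h$ is arbitrary. Put
$$
\theta=h+J\sigma,\qquad \xi_e=\sigma_e-\tanh\theta_e,\qquad v_e=\operatorname{sech}^2\theta_e,\qquad D_eF=F|_{\sigma_e=1}-F|_{\sigma_e=-1}.
$$
Conditioning on $\sigma_{-e}$ gives
$$
\mathbb E[\xi_eF]=\tfrac12\mathbb E[v_eD_eF]. \tag{5}
$$
We use the modified log-Sobolev inequality of [1, Theorem 12], applied to $J+I/4$. If $\|J\|_2\le1/4$, then for every $h$ and $F$,
$$
\operatorname{Ent}(e^F)\le C\sum_e\mathbb E\operatorname{Cov}(F,e^F\mid\sigma_{-e}). \tag{6}
$$

**Lemma A.1.** Let $\|J\|_2\le1/4$, and let $a_e$ be constants with $v_e\le2a_e$ everywhere. Put $\Gamma(F)=\sum_ea_e(D_eF)^2$. Let $G\ge0$, $\gamma\ge\mathbb EG$ and $L\ge1$, and suppose that
$$
|D_eF|,\ |D_eG|\le L\quad\text{for all }e,\qquad \Gamma(F),\ \Gamma(G)\le L(G+\gamma).
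$$
Then $\log\mathbb Ee^{t(F-\mathbb EF)}\le CLt^2\gamma$ for $|t|\le c/L$. If all $a_e=1$, the bounds on $|D_eF|$ and $|D_eG|$ are not needed.

*Proof.* We follow the argument of [3]. The covariance in (6) equals $\frac14v_e\,D_eF\,D_e(e^F)$. It is always at most $(D_eF)^2\,\mathbb E[e^F\mid\sigma_{-e}]$, and it is at most $Cv_e$ times this quantity when $|D_eF|\le1$. So for some $C_0\ge1$,
$$
\operatorname{Ent}(e^{sF})\le C_0s^2\,\mathbb E[\Gamma(F)e^{sF}]\qquad(0<s\le1/L).
$$
Fix $0<t\le t_0:=1/(4C_0L)$ and put $Y=2C_0t^2\Gamma(F)$. The entropy inequality $\mathbb E[Ye^{sF}]\le\operatorname{Ent}(e^{sF})+\mathbb Ee^{sF}\log\mathbb Ee^Y$ gives, for $s\le t$,
$$
\frac d{ds}\Big(\frac1s\log\mathbb Ee^{sF}\Big)=\frac{\operatorname{Ent}(e^{sF})}{s^2\,\mathbb Ee^{sF}}\le\frac{\log\mathbb Ee^Y}{t^2}.
$$
Integrating, we get $\mathbb Ee^{t(F-\mathbb EF)}\le\mathbb Ee^{2C_0Lt^2(G+\gamma)}$. With $F=G$ and $t=t_0$, Jensen's inequality yields $\log\mathbb Ee^{t_0G}\le3t_0\gamma$. Substituting this back and using Jensen's inequality again proves the claim for $t>0$. For $t<0$, replace $F$ by $-F$. ∎

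**Lemma A.2.** Let $J$ have absolute row sums at most $w$, where $w\ge1$. Let $y=y_0+R\sigma$, where $R$ has zero diagonal. Suppose that $\|y\|_\infty$ and the absolute row and column sums of $R$ are at most $8$. Then, for each $\epsilon\in\{\pm1\}$,

- (a) $\sum_e\xi_ey_e\trianglelefteq_{Cw}\frac15\sum_ev_ey_e^2$;
- (b) $\sum_ev_ey_e^2\trianglelefteq_{Cw}C\sum_e\mathbf 1\{\sigma_e=\epsilon\}y_e^2$;
- (c) $\sum_{e,f}v_fR_{ef}^2\trianglelefteq_{Cw}Cw\|y\|^2$.

*Proof.* **Step 1: blocks.** Partition the spins into $\lceil8w\rceil$ blocks so as to minimize the total of $|J_{ef}|$ within blocks [11]. Each spin has weight at most $1/8$ to its own block, since otherwise moving it would lower the total.

Fix a block $I$ and condition on the spins outside it. All expectations below are conditional, and all differences $D_f$ have $f\in I$. Each $\theta_e$ with $e\in I$ stays within $1/8$ of a constant. Since $\log\operatorname{sech}^2$ is $2$-Lipschitz, there are constants $a_e\in(0,1]$ with
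$$
a_e/2\le v_e\le2a_e,\qquad |D_f\tanh\theta_e|\le4a_e|J_{ef}|\qquad(e,f\in I). \tag{7}
$$
Likewise, $\mathbb P(\sigma_e=\epsilon\mid\sigma_{-e})$ is within a factor $2$ of $q_e:=\mathbb P(\sigma_e=\epsilon)$. It is also at least $v_e/4$, so $q_e\ge a_e/8$.

**Step 2: variances.** For $g\in\mathbb R^I$, (5) and (7) give
$$
\mathbb E[(g^\top\xi)(g^\top\sigma)]=\sum_eg_e^2\,\mathbb Ev_e,\qquad \mathbb E(g^\top\xi)^2\le C\sum_ea_eg_e^2. \tag{8}
$$
Since $\mathbb E\xi_e=0$, Cauchy–Schwarz gives $\operatorname{Var}(g^\top\sigma)\ge c\sum_ea_eg_e^2$. Consequently
$$
\rho_e^2:=\sum_{f\in I}a_fR_{ef}^2\le C\,\mathbb Ey_e^2\qquad\text{for every }e\in[n]. \tag{9}
$$

**Step 3: squared norms.** Call a vector function $U(\sigma)$ *tame* if its entries, and the absolute row and column sums of the matrix $(D_fU_i)$, are bounded by an absolute constant. That matrix then has bounded operator norm. The identity $D_f\|U\|^2=2\langle U,D_fU\rangle-\sigma_f\|D_fU\|^2$ shows that tame functions satisfy
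$$
\big|D_f\|U\|^2\big|\le C,\qquad \Gamma(\|U\|^2)\le C\|U\|^2+C\sum_fa_f\|D_fU\|^2. \tag{10}
$$
Take $U=y$. The last sum is $4\sum_e\rho_e^2\le C\,\mathbb E\|y\|^2$, so Lemma A.1 gives
$$
\sum_{e\in[n]}\sum_{f\in I}v_fR_{ef}^2\le C\,\mathbb E\|y\|^2\trianglelefteq_CC\|y\|^2 .
$$
Adding over blocks proves (c).

**Step 4: proof of (b).** From now on all indices lie in $I$, and $R$ denotes its $I\times I$ submatrix. Put $\chi_e=a_e\mathbf 1\{\sigma_e=\epsilon\}/q_e\le8$. The function
$$
U=\big(\sqrt{a_e}\,y_e,\ \ \sqrt{a_e}\,(R^\top\xi)_e,\ \ \sqrt{\chi_e}\,y_e,\ \ \sqrt{\chi_e}\,\rho_e\big)_{e\in I}
$$
is tame. Let $G_1,\dots,G_4$ be the squared norms of its four parts, and let $G$ be their sum. Put $\gamma=\mathbb EG_1$ and $\varrho=\sum_ea_e\rho_e^2$.

By (9), $\varrho\le C\gamma$. By (8), $\mathbb EG_2\le C\varrho$. Since $y_e$ does not depend on $\sigma_e$, we have $\gamma/2\le\mathbb EG_3\le2\gamma$. Also $\mathbb EG_4=\varrho$. Thus $\mathbb EG\le C\gamma$.

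The four parts contribute at most $4\varrho$, $C\varrho$, $8G_1+4G_4$ and $8\varrho$ to $\sum_fa_f\|D_fU\|^2$. To check the second, let $\mathsf a=\operatorname{diag}(a_e)$ and $D\xi=(D_f\xi_e)_{e,f}$. Then (7) gives
$$
\|\mathsf a^{1/2}R^\top(D\xi)\mathsf a^{1/2}\|_F^2\le\|\mathsf a^{1/2}R^\top\mathsf a^{1/2}\|_F^2\,\|\mathsf a^{-1/2}(D\xi)\mathsf a^{1/2}\|_2^2\le C\varrho .
$$
By (10), Lemma A.1 applies to $F=G_1$ and $F=G_3$, with this $G$ and with $C\gamma$ in place of $\gamma$. We obtain
$$
G_1\trianglelefteq_C2\gamma,\qquad\gamma\trianglelefteq_C2G_1,\qquad\gamma\trianglelefteq_C4G_3. \tag{11}
$$
Since $\sum_ev_ey_e^2\le2G_1$, the first and third relations prove (b) after adding over blocks.

**Step 5: proof of (a).** The function $F=\sum_{e\in I}\xi_ey_e$ has mean zero, and
$$
D_fF=2y_f+2(R^\top\xi)_f-\sum_e(y_e-2\sigma_fR_{ef})D_f\tanh\theta_e .
$$
This is bounded. By (7) and Cauchy–Schwarz, the square of the last sum is at most $C\sum_e|J_{ef}|a_e(y_e^2+R_{ef}^2)$. Hence $\Gamma(F)\le C(G+\gamma)$. Lemma A.1 and (11) give
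$$
F\trianglelefteq_C\gamma/20\trianglelefteq_CG_1/10\le\tfrac15\sum_{e\in I}v_ey_e^2 .
$$
Adding over blocks proves (a). ∎

### A.2 Proof of Lemma 4.1

Condition on the multiset of observations, listed in a fixed order as $Z=(z_1,\dots,z_m)$. Because $\mu^{\otimes m}$ is exchangeable, we may write $x_j=z_{\pi(j)}$, where the permutation $\pi$ has law proportional to $e^{\mathcal H_{M^*}(X)}$. Both $\mathcal C$ and $\|\cdot\|_X$ depend only on $Z$. We may assume $M^*\in\mathcal C$, since otherwise $\mathcal E$ fails.

We first fix $\Delta$ with $\|\Delta\|_X\le1$, omit it from the notation, and prove
$$
S\trianglelefteq_{C\beta}Q/5,\qquad Q\trianglelefteq_{C\beta}CP+C,\qquad \mathbf 1_{\mathcal E}\,(P_T+\mathrm{Err}_T)\trianglelefteq_{e^{Cb}}e^{Cb}(Q+1). \tag{12}
$$

**Step 1: reduction to an Ising model.** We work on a set $K$ of $n$ nodes, in one of two cases.

- In the first case, $K=[m]$ and $w=2\beta$.
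- In the second case, $K=T$ and $w=2b$. We condition on $T$ and on $\pi$ outside $T$, and assume $|T|\ge m/2$.

The core is determined by the positions and values of the heavy nodes, all of which lie outside it. So permuting values within $T$ does not change $T$. In both cases, therefore, every arrangement within $K$ is allowed and has weight $e^{\mathcal H_{M^*}}$.

Fix a matching of $K$ with $\lfloor n/2\rfloor$ pairs. Condition on the unordered labels $\{\pi(j),\pi(k)\}$ of each pair $e=\{j,k\}$, and on the label of any unmatched node. The remaining freedom is one sign $\sigma_e$ per pair, with $(x_j-x_k)/2=\sigma_e\delta_e$ for a fixed vector $\delta_e$.

For another pair $f=\{j',k'\}$, put $B_{ef}=A_{jj'}-A_{jk'}-A_{kj'}+A_{kk'}$, and put $B_{ee}=0$. The matrix $B$ is symmetric with absolute row sums at most $2$. Expanding $\mathcal H_{M^*}$ shows that $\sigma$ is an Ising model with
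$$
J_{ef}=B_{ef}\,\delta_e^\top M^*\delta_f,\qquad \ell_{jk}(M^*)=\sigma_e\theta_e,\qquad v_e=v_{jk}.
$$
The absolute row sums of $J$ are at most $w$. Also $\ell_{jk}(\Delta)=\sigma_ey_e$, where $y$ meets the hypotheses of Lemma A.2 with
$$
R_{ef}=B_{ef}\,\delta_e^\top\Delta\,\delta_f. \tag{13}
$$

We will apply Lemma A.2, remove the conditioning on the pairs, and average over a uniformly random matching. Each pair belongs to the matching with the same probability, which lies in $[1/n,2/n]$. Any two disjoint pairs both belong to it with probability at least $1/n^2$.

Since $\xi_ey_e=(1-\tanh\ell_{jk}(M^*))\ell_{jk}(\Delta)$, part (a) with $K=[m]$ gives the first relation in (12).

**Step 2: comparing $Q$ and $P_K$.** For $j,k\in K$, put
$$
s_{kj}=(x_k-\bar x_K)^\top\Delta\sum_l\tilde A_{jl}x_l,\qquad \tilde A_{jl}=A_{jl}-\frac1n\sum_{i\in K}A_{il}.
$$
The matrix $\tilde A$ has absolute row and column sums at most $2$. The matrix $s$ has entries bounded by $4$ and zero row and column sums, and $P_K=n^{-1}\sum_{j,k}s_{kj}^2$. Direct computation gives
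$$
|s_{jj}(X^{jk})-s_{kj}(X)|\le4|A_{jk}|+8/n,\qquad
|2\ell_{jk}(\Delta)-(s_{jj}+s_{kk}-s_{jk}-s_{kj})|\le4|A_{jk}|. \tag{14}
$$
The squares of these error bounds, summed over $j,k\in K$, total at most $Cn$.

Choose one endpoint $j$ of each pair $e=\{j,k\}$. Let $y_e^\pm$ be the value of $s_{jj}$ when $\sigma_e$ is set to $\pm1$. It is affine in the other spins, and the coefficient of $\sigma_f$ is at most $2\sum_{l\in f}|\tilde A_{jl}|$ in absolute value. So Lemma A.2 applies to $y^+$ and to $y^-$. Moreover,
$$
\sum_\pm\mathbf 1\{\sigma_e=\pm1\}(y_e^\pm)^2=s_{jj}(X)^2,\qquad
\sum_\pm\mathbf 1\{\sigma_e=\mp1\}(y_e^\pm)^2=s_{jj}(X^{jk})^2,
$$
and these two quantities add up to $(y_e^+)^2+(y_e^-)^2$.

Apply (b) with each choice of signs, repeat for the other endpoints, and average over matchings. With $W=n^{-1}\sum_{j\ne k}v_{jk}(s_{jj}^2+s_{kj}^2)$, the first bound in (14) yields
$$
W\trianglelefteq_{Cw}C\sum_js_{jj}^2+C,\qquad W\trianglelefteq_{Cw}CP_K+C. \tag{15}
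$$
For $K=[m]$, (14) gives $Q\le CW+C$. This proves the second relation in (12).

Now take $K=T$. Each $j\in T$ has $\|u_j\|\le\sqrt b$ and $\sum_l|A_{jl}|\|u_l\|\le2\sqrt b$. Hence $|\ell_{jk}(M^*)|\le4b$ and $v_{jk}\ge e^{-8b}$ for $j,k\in T$. It follows that
$$
P_T\le e^{8b}W+C,\qquad Q_0:=\frac1n\sum_{j<k\text{ in }T}\ell_{jk}(\Delta)^2\le2e^{8b}Q .
$$
The matrix $(s_{jj}+s_{kk})_{j,k}$ is orthogonal to $s+s^\top$, because $s$ has zero row and column sums. Therefore
$$
2\sum_js_{jj}^2\le\frac1n\sum_{j,k}(s_{jj}+s_{kk})^2\le\frac1n\sum_{j,k}(s_{jj}+s_{kk}-s_{jk}-s_{kj})^2\le CQ_0+C .
$$
Together with (15), this gives the bound on $P_T$ in (12).

**Step 3: bounding $\mathrm{Err}_T$.** Keep $K=T$ and apply (c) to (13). If $\mathcal A$ is the average of $\|R\|_F^2$ over matchings, then
$$
e^{-8b}\mathcal A\trianglelefteq_{Cb}Cb\,Q_0 .
$$
We claim that $\mathcal A\ge\mathrm{Err}_T/64-C$ for every arrangement. Write $\omega=((x_j-x_k)^\top\Delta(x_{j'}-x_{k'}))^2\le16$. Then
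$$
\mathcal A\ge\frac1{64n^2}\sum_{j,k,j',k'\text{ distinct}}\Big[A_{jj'}^2-2|A_{jj'}|\big(|A_{jk'}|+|A_{kj'}|+|A_{kk'}|\big)\Big]\omega .
$$
Each of the three products of entries of $A$ sums to at most $n^2$ over all quadruples in $T$. The sum of $A_{jj'}^2$ over non-distinct quadruples is at most $5n^2$. Let $\Sigma^{(j)}=n^{-1}\sum_{k\in T}(x_j-x_k)(x_j-x_k)^\top$, which satisfies $\Sigma^{(j)}\succeq\Sigma_T$. We get
$$
64\mathcal A+C\ge\sum_{j,j'\in T}A_{jj'}^2\operatorname{tr}\big(\Sigma^{(j)}\Delta\Sigma^{(j')}\Delta^\top\big)\ge\mathrm{Err}_T .
$$
This completes the proof of (12).

**Step 4: uniformity.** We have $|S(\Delta)|\le Cm\|\Delta\|_X$, and each of the nonnegative quadratic forms $Q,P_K,\mathrm{Err}_K$ is at most $Cm\|\Delta\|_X^2$. So all of them are $Cm$-Lipschitz on the unit ball of $\|\cdot\|_X$.

If $\Delta$ lies in this ball and has rank at most $q$, then $Z^\top\Delta Z$ is a sum of at most $\min(q,m)$ outer products of vectors of norm at most $\sqrt m$. These vectors lie in the range of $Z^\top$, which has dimension at most $p$. Covering them to accuracy $cm^{-3}$ shows that the set of such $\Delta$ has an internal $1/m$-net in $\|\cdot\|_X$ of size $e^{Cqp\log m}$. The net depends only on $Z$.

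Apply the tail form of (12) on this net with $t=Cqp\log m$. Take a union bound over the net and over $q\ge1$, and extend by the Lipschitz property. Applying the result to $\Delta/(4\beta)$ proves the lemma. ∎

### A.3 Proof of Lemma 4.2

Write $\Delta=U_1U_2^\top$ with $U_1=[M^{1/2},(M^*)^{1/2}]$ and $U_2=[M^{1/2},-(M^*)^{1/2}]$. Then $\|U_i^\top x_j\|^2\le2\beta$. Put $\Phi=\Sigma^{1/2}U_1$ and $\Psi=H^{1/2}U_2$, so that
$$
\|\Phi\|_F^2\le2\beta,\qquad\|\Psi\|_F^2\le2\beta m,\qquad\nu=\|\Phi\Psi^\top\|_* .
$$

**A basis.** There is an orthonormal basis $(o_i)$ of $\mathbb R^{2p}$ such that $\phi_i=\|\Phi o_i\|$ and $\psi_i=\|\Psi o_i\|$ satisfy $\sum_i\phi_i\psi_i=\nu$ [8]. To see this, suppose first that $G_1=\Phi^\top\Phi$ and $G_2=\Psi^\top\Psi$ are invertible. The positive definite matrix
$$
Y=G_1^{-1/2}\big(G_1^{1/2}G_2G_1^{1/2}\big)^{1/2}G_1^{-1/2}
$$
satisfies $YG_1Y=G_2$ and $\operatorname{tr}(YG_1)=\nu$. In its eigenbasis, with eigenvalues $t_i$, we have $\psi_i=t_i\phi_i$ and $\sum_it_i\phi_i^2=\nu$. In general, add a vanishing multiple of $I$ to $G_1$ and $G_2$ and use compactness of the orthogonal group.

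**Groups.** Form one group from the indices with $\psi_i\le\phi_i$ and one from those with $\psi_i>m\phi_i$. Split the remaining indices into $O(\log m)$ groups, in each of which $\psi_i/\phi_i$ varies by at most a factor $2$. For a group $g$, put
$$
\nu_g=\sum_{i\in g}\phi_i\psi_i,\qquad \alpha_g=\Big(\sum_{i\in g}\phi_i^2\Big)\Big(\sum_{i\in g}\psi_i^2\Big).
$$
The first two groups have $\alpha_g\le4\beta^2$. The others have $\alpha_g\le2\nu_g^2$.

**Sampling.** Let $\Pi_g$ project onto the span of $\{o_i:i\in g\}$, and put $k_g=\lceil\nu_g/\sqrt\Lambda+40\log m\rceil$. Draw independent $\zeta_{gl}\sim N(0,\Pi_g)$ and set
$$
\Xi=\sum_g\frac1{k_g}\sum_{l\le k_g}\zeta_{gl}\zeta_{gl}^\top,\qquad\Delta_0=U_1\Xi U_2^\top .
$$
Then $\mathbb E\Delta_0=\Delta$, the rank of $\Delta_0$ is at most $\sum_gk_g\le\nu/\sqrt\Lambda+C\log^2m$, and
$$
\mathbb EP(\Delta_0-\Delta)\le\sum_g3\alpha_g/k_g\le C(\nu\sqrt\Lambda+\beta^2).
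$$

Since $\mathbb P(\chi^2_k>2k)\le e^{-k/8}$, with probability at least $1-m^{-2}$ all $2m$ vectors $z=U_i^\top x_j$ satisfy $z^\top\Xi z\le2\|z\|^2$. On this event $\|\Delta_0\|_X\le4\beta$, because $\Xi\succeq0$.

Let $\Delta'$ be $\Delta_0$ conditioned on this event. Conditioning at most doubles the variance bound above. Each $x_j^\top\Delta_0x_k$ has variance at most $C\beta^2$, so by Cauchy–Schwarz its mean moves by at most $C\beta/m$. ∎

### A.4 Proof of Theorems 4.3 and 4.6

Work on $\mathcal E$ and assume the conclusions of Lemma 4.1. The function $\varphi(t)=\log(1+e^{-2t})$ satisfies $\varphi''(t+s)\ge e^{-2|s|}\varphi''(t)$, where $\varphi''=\operatorname{sech}^2$. Integrating twice gives
$$
\varphi(t+s)-\varphi(t)-s\varphi'(t)\ge\frac{s^2\operatorname{sech}^2t}{2+2|s|}.
$$
For $M\in\mathcal C$ and $\Delta=M-M^*$, we have $\|\Delta\|_X\le2\beta$ and $|\ell_{jk}(\Delta)|\le4\beta$. Therefore
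$$
\mathcal L(M)-\mathcal L(M^*)\ge Q(\Delta)/(10\beta)-S(\Delta). \tag{16}
$$

**The non-convex estimator.** For $M=\check M$, the left side of (16) is nonpositive and $\operatorname{rank}(\Delta)\le2r$. Part 1 of Lemma 4.1 gives $Q(\Delta)\le Cr\Lambda$, and part 3 proves Theorem 4.6.

**The convex estimator.** Let $\Delta=\hat M-M^*$. Take $\nu$ and $\Delta'$ from Lemma 4.2, and let $\Delta''$ be an independent copy of $\Delta'$. Put $\eta=\nu\sqrt\Lambda+\Lambda\log^2m$, so that $\Lambda\operatorname{rank}(\Delta')\le C\eta$. Expectations here are over the rounding only.

Replacing $\mathbb E\Delta'$ by $\Delta$ changes $S$ by at most $C\beta$ and each quadratic form by at most $C\beta^2$. Part 2 of Lemma 4.1, applied to $(\Delta'-\Delta'')/2$, gives
$$
\mathbb EQ(\Delta')=Q(\mathbb E\Delta')+2\,\mathbb EQ\Big(\frac{\Delta'-\Delta''}2\Big)\le Q(\Delta)+C\eta .
$$
Now apply parts 1 and 3 to $\Delta'$ and take expectations. Since $S$ is linear and $P_T+\mathrm{Err}_T$ is convex,
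$$
S(\Delta)\le\frac{Q(\Delta)}{20\beta}+\frac{C_2\eta}\beta,\qquad
Y:=P_T(\Delta)+\mathrm{Err}_T(\Delta)\le e^{Cb}\big(Q(\Delta)+\eta\big), \tag{17}
$$
where $C_2$ does not depend on $C_1$.

Put $\Theta=\Sigma^{1/2}M^*H^{1/2}$ and $D=\Sigma^{1/2}\Delta H^{1/2}$. Let $D''$ be $D$ projected off both the row space and the column space of $\Theta$, and let $D'=D-D''$. Then $\operatorname{rank}(D')\le2r$ and $\|\Theta+D''\|_*=\|\Theta\|_*+\|D''\|_*$. Hence
$$
\|\Theta\|_*-\|\Theta+D\|_*\le2\|D'\|_*-\nu\le\sqrt{8rP(\Delta)}-\nu .
$$
The optimality of $\hat M$, together with (16), (17) and $\lambda=C_1\sqrt\Lambda/\beta$, gives
$$
Q(\Delta)/20\le C_2\eta+C_1\sqrt\Lambda\,\big(\sqrt{8rP(\Delta)}-\nu\big).
$$
An optimization error of $1$ would add only $\beta\le\Lambda$ to the right side. For $C_1\ge2C_2$ we conclude that
$$
Q(\Delta)+\eta\le C\sqrt{r\Lambda P(\Delta)}+C\Lambda\log^2m .
$$
Since $P(\Delta)\le\kappa Y$, (17) gives $Y\le e^{Cb}\big(\sqrt{\kappa r\Lambda Y}+\Lambda\log^2m\big)$. Solving for $Y$ proves Theorem 4.3. ∎

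### A.5 Proof of Corollary 4.5

Stack the observations into $z\in\mathbb R^{pm}$. It has mean zero by symmetry, and its interaction matrix $J=A\otimes M^*$ has norm at most $1/4$. We claim that for $0\preceq W\preceq I$,
$$
\mathbb P\big(z^\top Wz>C(\operatorname{tr}W+t)\big)\le e^{-t},\qquad
\mathbb P\big(z^\top Wz<c\operatorname{tr}W\big)\le e^{-c\operatorname{tr}W}. \tag{18}
$$
In the Gaussian case the covariance is $(I-J)^{-1}$, and these are standard weighted chi-square bounds.

In the Ising case, linearizing (6) gives the Poincaré inequality $\operatorname{Var}F\le C\,\mathbb E\sum_e(D_eF)^2$. Thus $\operatorname{Cov}(z)\preceq CI$, so $\mathbb E\theta_e^2\le C$ and $\mathbb Ev_e\ge c$. Since $D_f\tanh\theta_e=2v_eJ_{ef}+O(J_{ef}^2)$ and $\sum_fJ_{ef}^2\le1$, the matrix $D\xi$ has bounded operator norm. The Poincaré inequality then gives $\mathbb E(g^\top\xi)^2\le C\|g\|^2$. The identity in (8) and Cauchy–Schwarz yield $\operatorname{Cov}(z)\succeq cI$. Finally, $G=z^\top Wz$ satisfies $\sum_e(D_eG)^2\le32(G+\operatorname{tr}W)$, so Lemma A.1 with $a_e=1$ proves (18).

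Recall that $N=m/d\ge Cp$. By the upper bound in (18) and a net of the unit sphere in $\mathbb R^p$, outside probability $1/m+Ce^{-cN}$ we have
$$
\max_j\|u_j\|^2\le\beta,\qquad\sum_j\|u_j\|^2\le C\tau m,\qquad\|X\|_2^2\le Cm,\qquad\|XA\|_2^2\le CN .
$$

Next apply the lower bound in (18) to $W=\Pi_K\otimes gg^\top$, where $\Pi_K$ is the centering projection on $K$ and $g$ is a unit vector. For a small absolute constant $\epsilon_0\le1/4$, we can take a union bound over all $K$ with $|K|\ge(1-\epsilon_0)m$ and over a net of $g$ with small constant mesh. Using $\|X\|_2^2\le Cm$ to pass from the net to the sphere, we get $\Sigma_K\succeq cI$ for all such $K$, outside a further probability $Ce^{-cm}$.

Take $b=C\tau/\epsilon_0$. By (4), $|T|\ge(1-\epsilon_0)m$. So $\mathcal E$ holds and $\|A_{TT}\|_F^2\ge N/2$. Therefore $\mathrm{Err}_T(\Delta)\ge cN\|\Delta\|_F^2$, while $P(\Delta)\le CN\|\Delta\|_F^2$. In particular $\kappa\le C$, and Theorem 4.3 gives the claim. ∎

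### A.6 Proof of Theorem 4.7

Put $r'=\min\{r,\lceil\sqrt{N/p}\,\rceil\}$ and $\delta=c_0\min\{1,\sqrt{p/N}\}$, for a small constant $c_0$. Then $\delta r'\le1$, and $\delta^2r'$ is at least a constant multiple of the claimed rate.

**Packing.** Let $q$ be the power of two in $(p/8,p/4]$, and let $\Omega_0$ consist of $r'$ columns of a $q\times q$ Hadamard matrix. At least half of the matrices $\Omega\in\{\pm1\}^{q\times r'}$ have $\|\Omega\|_2\le C\sqrt p$. A greedy selection and Hoeffding's inequality give $e^{cpr'}$ of them at pairwise Hamming distance at least $qr'/4$.

Let $V_\Omega$ be $\sqrt\delta$ times the vertical stack of $\Omega_0,\Omega,-\Omega_0,-\Omega$, padded with zeros to size $p\times r$. Put $M_\Omega=V_\Omega V_\Omega^\top$. Looking at the block $\delta\,\Omega_0\Omega^\top$ gives
$$
\|M_\Omega-M_{\Omega'}\|_F^2\ge\delta^2q\|\Omega-\Omega'\|_F^2\ge c\,\delta^2r'p^2 .
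$$
Also $\Pi M_\Omega\Pi=M_\Omega$, where $\Pi=I-\mathbf 1\mathbf 1^\top/p$.

**Divergence.** Under $\mathbb P_0=\mu^{\otimes m}$, the vectors $u_j=V_\Omega^\top x_j$ are independent and centered, with $\|u_j\|^2\le\delta r'\le1$ and covariance at most $C\delta I$. Let
$$
L_*=\max_B\ \log\mathbb E_0\exp\Big(\sum_{j,k}B_{jk}u_j^\top u_k\Big),
$$
where $B$ ranges over symmetric matrices with zero diagonal, absolute row sums at most $1$ and $\|B\|_F^2\le N$.

The decoupling inequality [22, Section 6.1] bounds this expectation by $\mathbb E\exp(4\sum_{j,k}B_{jk}u_j^\top u_k')$, where $u'$ is an independent copy of $u$. Given $u'$, the terms indexed by $j$ are independent, centered and bounded by $4$. The expectation is therefore at most
$$
\mathbb E\exp\Big(C_3\delta\sum_j\Big\|\sum_kB_{jk}u_k'\Big\|^2\Big)=\mathbb E\exp\Big(C_3\delta\sum_{k,l}(B^2)_{kl}\,u_k'^\top u_l'\Big).
$$
The diagonal terms contribute at most $C_3N\delta^2r'$ to the exponent. The off-diagonal part of $B^2$ is again an admissible matrix. If $C_3\delta\le1/2$, Jensen's inequality gives $L_*\le C_3N\delta^2r'+L_*/2$. Hence $L_*\le2C_3c_0^2pr'$.

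The function $\psi(t)=\log\mathbb E_0e^{t\mathcal H_{M_\Omega}}$ is convex and nonnegative, so
$$
\mathrm{KL}(\mathbb P_{M_\Omega}\|\mathbb P_0)=\psi'(1)-\psi(1)\le\psi(2)\le L_* .
$$

**Conclusion.** Take $c_0$ small and $p$ large. By Fano's inequality, for some $\Omega$ we have $\|\Pi(\hat M-M_\Omega)\Pi\|_F^2\ge c\,\delta^2r'p^2$ with probability at least $3/4$ under $\mathbb P_{M_\Omega}$.

By (1), each word has conditional probability at least $e^{-2}/p$ at every node. Its count therefore dominates a $\mathrm{Binomial}(m,e^{-2}/p)$ variable. Since $m\ge Cp\log p$, all empirical frequencies are at least $c/p$ with probability at least $3/4$, and then $\Sigma\succeq(c/p)\Pi$. On the intersection of the two events,
$$
\|\Sigma^{1/2}(\hat M-M_\Omega)\Sigma^{1/2}\|_F^2\ge c\,\delta^2r'. \qquad∎
$$
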